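\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\order}{{\rm O}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\natu}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks[1]
\begin{document}
\title[A Noise-Optimal Admissible Objective Function]{A Noise-Optimal Admissible Objective Function for Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for hierarchical clustering is admissible if its minimizers are the correct trees whenever the similarities fit a hierarchy exactly. Cohen-Addad et al.~[J.~ACM 2019] described the infinite family of admissible objective functions of sum type. Ando and Tsukuba~[arXiv 2026] gave polynomial examples and proposed comparing admissible objective functions with one another. We show that noise singles out one member of the family, up to subpolynomial factors.
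\par
Let standard Gaussian noise be added to the similarities of a balanced hierarchy on $n$ points whose clusters have at least $k$ points. No method recovers every such hierarchy unless the similarity gaps are $\Omega(k^{-1/2})$. We exhibit an admissible objective function, with no parameters, whose minimizers recover it exactly from gaps of order $k^{-1/2}\log^{5/2}n$, for all $k$ at once and for any depth and number of clusters. Conversely, every admissible sum-type objective function that comes within a factor $n^{o(1)}$ of this limit has a scaling function of the form $g(a,b)=g_\infty-(a+b)^{-1/2+o(1)}$. In particular, Dasgupta's objective function, and every other one with a polynomial scaling function, misses the limit by a polynomial factor.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Hierarchical clustering organizes a set $X$ of $n$ data points into a \emph{cluster tree}, that is, a rooted binary tree with leaf set $X$. The leaf sets of its subtrees are its \emph{clusters}. The input is a similarity matrix $M$, which we regard as a vector indexed by the unordered pairs of distinct points. Let $g\colon\natu\times\natu\to\real$ be symmetric. For a cluster tree $T$, put $g_T(x,y)=g(a,b)$, where $a$ and $b$ are the sizes of the two clusters merged at the lowest common ancestor of $x$ and $y$. The \emph{sum-type} objective function with \emph{scaling function} $g$ is
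\begin{align*}
\Gamma(T)=\sum_{\{x,y\}}g_T(x,y)M(x,y)=\ip{g_T}{M}.
\end{align*}
The choice $g(a,b)=a+b$ gives the objective function of Dasgupta~\cite{Dasgupta}.
\par
Cohen-Addad et al.~\cite{CKMM} asked which objective functions deserve to be used. A cluster tree is a \emph{generating tree} of $M$ if its internal nodes can be given weights, nondecreasing away from the root, so that $M(x,y)$ is always the weight of the lowest common ancestor of $x$ and $y$. They call $\Gamma$ \emph{admissible} if, on every matrix that has a generating tree, the minimizers and the generating trees coincide. They also determined the admissible sum-type objective functions. Ando and Tsukuba~\cite{AT} found explicit quadratic and cubic examples, and named the comparison of different admissible objective functions as a direction for future work.
\par
On exact hierarchies all these functions have the same minimizers, so we compare them on noisy ones. A matrix with a generating tree can be written as
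\begin{align}\label{eq:truth}
M^*=\lambda e_X+\sum_{S\in\cS}\Delta_S\,e_S,
\end{align}
where $e_S$ is the indicator vector of the pairs inside $S$, the family $\cS$ is laminar, $2\le|S|<n$, and $\Delta_S>0$. We call the members of $\cS$ the \emph{true clusters} and the numbers $\Delta_S$ their \emph{gaps}. The generating trees of $M^*$ are the trees that have all true clusters as clusters. We observe
\begin{align*}
M=M^*+Z,
\end{align*}
where the entries of $Z$ are independent standard Gaussians. We say that $\Gamma$ \emph{recovers} $M^*$ if every minimizer for $M$ is a generating tree of $M^*$. Negative entries of $M$ are harmless, because adding a constant to $M$ does not change the minimizers of an admissible sum-type objective function.
\par
The \emph{parts} of $P\in\cS\cup\{X\}$ are the maximal true clusters properly contained in $P$, together with the remaining points of $P$ as singletons. Each $S\in\cS$ is a part of exactly one $P$, and we write $m_S$ for the smallest size of a part of that $P$. We call $M^*$ \emph{$k$-balanced} if $k\le|S|\le2m_S$ for all $S\in\cS$. Neither the depth nor the number of parts is restricted. For $2\le k\le n/2$, the \emph{recovery threshold} $\Delta_g(n,k)$ is the infimum of all $\Delta$ such that $\Gamma$ recovers each $k$-balanced $M^*$ on $n$ points whose gaps are at least $\Delta$ with probability at least $3/4$. A two-point test shows that no method has a threshold below $(8k)^{-1/2}$.
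\par
In this paper, we first show that a single admissible objective function attains this limit up to a polylogarithmic factor. Its scaling function is
\begin{align}\label{eq:gstar}
g^*(a,b)=1-\frac1{\sqrt{a+b}+\sqrt a}-\frac1{\sqrt{a+b}+\sqrt b},
\end{align}
and $\Delta_{g^*}(n,k)=\order(k^{-1/2}\log^{5/2}n)$ for all $n$ and $k$ (Theorem~\ref{th:recovery}). We then show that there is essentially no other choice. If $\Gamma$ is admissible and $\Delta_g(n,k)\le k^{-1/2}n^{o(1)}$ uniformly in $k$, then $g(a,b)=g_\infty-(a+b)^{-1/2+o(1)}$ for some constant $g_\infty$ (Theorem~\ref{th:unique}). For Dasgupta's objective function and the polynomial sum-type examples of~\cite{AT}, the threshold is $\Omega(\sqrt n/k)$ over a wide range of $k$, which exceeds the limit by a factor of order $\sqrt{n/k}$ (Corollary~\ref{cor:poly}).
\par
The closest earlier results concern a bounded number of clusters of linear size. Dasgupta~\cite{Dasgupta} showed that his optimal tree approximately recovers a planted bisection. Cohen-Addad et al.~\cite{CKMM} showed that, in a hierarchical block model, a generating tree minimizes the expected value of every admissible objective function and nearly minimizes Dasgupta's. Noisy balanced hierarchies were studied for spectral clustering by Balakrishnan et al.~\cite{BXKS}. For flat submatrix models, Chen and Xu~\cite{CX} identified the rate $\sqrt{(\log n)/k}$ and attained it by maximum likelihood with $k$ known. Our lower bounds resemble the resolution limit of modularity~\cite{FB}, and comparing consistent criteria by their tolerance to noise is an established idea in phylogenetics~\cite{PGG}. To our knowledge, no admissible objective function was previously known to reach the statistical limit for all cluster sizes.
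\par
The main difficulty is that a cluster tree must be binary. Wherever $M^*$ has no structure, the minimizer fits the noise. A misplaced point could gain as much as order $\sqrt n$ if the rest of the tree were arranged to suit its noise. We prove that the minimizer never gives any point more than a polylogarithmic gain. The proof uses two standard devices, leave-one-out conditioning and a Gaussian change of measure, and admissibility is what makes the change of measure nearly injective.
\par
Section~\ref{sec:upper} proves the recovery guarantee for $g^*$. Section~\ref{sec:lower} proves the lower bounds and the uniqueness theorem. Section~\ref{sec:conclusion} discusses what remains open, and the Appendix contains two elementary computations.

\section{Exact Recovery by an Admissible Sum-Type Objective Function}\label{sec:upper}
In this section, we first relate the objective value of a tree to its distance from the generating trees. We then bound the noise collected by a single point, and combine the two estimates.
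\par
Throughout the paper, logarithms are natural, norms are Euclidean, and $T|Y$ is the cluster tree that $T$ induces on $Y\subseteq X$. A bound holds \emph{with high probability} if, for each fixed $D$, its implied constant can be chosen so that it fails with probability at most $n^{-D}$. Polynomially many such bounds hold simultaneously with high probability. For a fixed set of $n^{\order(q)}$ vectors $v$, where $q\ge1$, the Gaussian tail bound and a union bound give, with high probability,
\begin{align}\label{eq:union}
|\ip vZ|=\order\bigl(\|v\|\sqrt{q\log n}\bigr)\quad\text{for all $v$ in the set.}
\end{align}
We also use that there are at most $m^m$ cluster trees on $m$ points.

\subsection{The Objective Function and Its Slack}
The following criterion describes admissibility.
\begin{proposition}[Cohen-Addad et al.~\cite{CKMM}]\label{prop:CKMM}
A sum-type objective function is admissible if and only if $g$ is strictly increasing in each argument and, for every $X$, the total weight $\ip{g_T}{e_X}$ is the same for all cluster trees $T$ on $X$.
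\end{proposition}
Put $\gamma=1-g^*$. This function is strictly decreasing in each argument, and
\begin{align*}
ab\,\gamma(a,b)=(a+b)^{3/2}-a^{3/2}-b^{3/2}.
\end{align*}
Hence $\ip{\gamma_T}{e_X}$ telescopes to $n^{3/2}-n$, and the objective function $\Gamma^*$ with scaling function~\eqref{eq:gstar} is admissible. Minimizing $\Gamma^*$ is the same as maximizing $\ip{\gamma_T}M$.
\begin{theorem}\label{th:recovery}
There is an absolute constant $C$ such that, if the matrix~\eqref{eq:truth} satisfies
\begin{align}\label{eq:gap}
\Delta_S\ge C\,\frac{\sqrt{|S|}}{m_S}\,\log^{5/2}n\qquad(S\in\cS),
\end{align}
then $\Gamma^*$ recovers $M^*$ with probability at least $1-1/n$. In particular, $\Delta_{g^*}(n,k)\le2Ck^{-1/2}\log^{5/2}n$.
\end{theorem}
We begin with some estimates, proved in the Appendix.
\begin{lemma}\label{lem:gamma}
For real $a,b\ge1$ and $s=a+b$,
\begin{align*}
0<\gamma(a,b)\le\frac2{\sqrt s},\qquad
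\frac1{4s^{3/2}}\le-\frac{\partial\gamma}{\partial a}\le\frac3{2s\sqrt a},\qquad
\Bigl|\gamma(a,b)-\frac3{2\sqrt s}\Bigr|\le\frac{\sqrt{\min\{a,b\}}}s.
\end{align*}
\end{lemma}
The \emph{chain} of a point $x$ in $T$ is the sequence $\{x\}=A_0\subset A_1\subset\cdots$ of all clusters containing $x$. We write $B_i=A_i\setminus A_{i-1}$, $a_i=|A_{i-1}|$, $b_i=|B_i|$ and $s_i=a_i+b_i$. We regard the row $\gamma_T(x,\cdot)$ as a vector in $\real^X$, with $\gamma_T(x,x)=0$. Then
\begin{align}\label{eq:row}
\sum_i\frac{b_i}{s_i}\le\sum_i\log\frac{s_i}{a_i}\le\log n,\qquad\text{and so}\qquad\|\gamma_T(x,\cdot)\|^2\le4\log n.
\end{align}
\par
The \emph{slack} of a nonempty set $S\subseteq X$ in $T$ is
\begin{align*}
\sigma(T,S)=|S|^{3/2}-|S|-\ip{\gamma_T}{e_S}=\sum_{\{x,y\}\subseteq S}\bigl(\gamma_{T|S}(x,y)-\gamma_T(x,y)\bigr)\ge0.
\end{align*}
It vanishes on the clusters of $T$. Consequently,
\begin{align}\label{eq:slack}
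\ip{\gamma_{T'}-\gamma_T}{e_S}=\sigma(T,S)\quad\text{if $S$ is a cluster of $T'$.}
\end{align}
\begin{lemma}\label{lem:slack}
For distinct $x,y\in S$, let $\omega(x,y)$ be the number of points outside $S$ in the smallest cluster of $T$ containing $x$ and $y$.
\begin{enumerate}[{\rm(i)}]
\item For every $J\ge|S|$, we have $\sigma(T,S)\ge\frac1{12}J^{-3/2}\sum_{\{x,y\}\subseteq S}\min\{\omega(x,y),J\}$.
\item If $\sigma(T,S)\le|S|^{3/2}/2500$, then $T$ has a cluster $A$ with $|A\triangle S|\le|S|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In passing from $\gamma_{T|S}(x,y)$ to $\gamma_T(x,y)$, the sum of the two arguments of $\gamma$ starts at a value at most $J$ and increases by $\omega(x,y)$. While this sum is at most $2J$, Lemma~\ref{lem:gamma} shows that $\gamma$ decreases at a rate of at least $\frac14(2J)^{-3/2}\ge\frac1{12}J^{-3/2}$.
\par
(ii) Let $J=|S|$. By (i) and averaging, some $x\in S$ has $\sum_y\min\{\omega(x,y),J\}\le24J^2/2500$. Let $A$ be the largest cluster containing $x$ with $|A\setminus S|\le J/50$. Each $y\in S\setminus A$ has $\omega(x,y)>J/50$, so $|S\setminus A|\le24J/50$.
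\end{proof}
The next lemma shows that a tree with small slack differs from a generating tree in few points.
\begin{lemma}\label{lem:repair}
For every cluster tree $T$, there is a set $W\subseteq X$ such that $T$ and some generating tree of $M^*$ induce the same tree on $X\setminus W$, and
\begin{align*}
|W|\le96\sum_{S\in\cS}\frac{\sqrt{|S|}}{m_S}\,\sigma(T,S).
\end{align*}
\end{lemma}
\begin{proof}
Fix $P\in\cS\cup\{X\}$, and let $m$ be the smallest size of a part of $P$. For a part $S$, consider the maximal clusters of $T|P$ that meet $S$ and have fewer than $m/2$ points outside $S$. They are disjoint and cover $S$. If one of them contains more than half of $S$, call it $C_S$. Otherwise let $C_S=\emptyset$. Put $W_S=S\setminus C_S$, which is empty if $S$ is a singleton.
\par
For each $y\in W_S$, at least $|S|/2$ points $z\in S$ lie in a different maximal cluster from $y$, and these satisfy $\omega(y,z)\ge m/2$. By Lemma~\ref{lem:slack}(i),
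\begin{align*}
\sigma(T,S)\ge\frac1{12|S|^{3/2}}\cdot\frac{|W_S||S|}4\cdot\frac m2=\frac{m|W_S|}{96\sqrt{|S|}}.
\end{align*}
Thus $W=\bigcup_{S\in\cS}W_S$ has the required size. Let $Y=X\setminus W$.
\par
For distinct parts $R,S$ of $P$, the sets $C_R$ and $C_S$ are disjoint. Indeed, $\emptyset\ne C_R\subseteq C_S$ would put more than $|R|/2\ge m/2$ points of $R$ in $C_S$. Hence $S\cap Y=C_S\cap Y$ is empty or a cluster of $T|(P\cap Y)$. Descending from $P=X$, we find that every nonempty $S\cap Y$ with $S\in\cS$ is a cluster of $T|Y$.
\par
Now insert the points of $W$ into $T|Y$ one at a time, enlarging $Y$ at each step. (If $Y$ is empty, start from a single leaf.) To insert $x$, take the smallest $P\in\cS\cup\{X\}$ that contains $x$ and meets $Y$, and make $x$ the sibling of $P\cap Y$. By laminarity, every nonempty $S\cap Y$ is still a cluster. The final tree is therefore a generating tree.
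\end{proof}

\subsection{The Noise Collected by a Single Point}
We bound $\sum_y\gamma_T(x,y)Z(x,y)$ for a minimizer $T$ by breaking the row $\gamma_T(x,\cdot)$ into simpler vectors. Let $K$ be a cluster of $T$ of size $j$, and let $h\in\{1,\dots,j\}$. For $y\in X$, let $r_K(y)$ be the size of the smallest cluster containing $K\cup\{y\}$. Define
\begin{align*}
\phi(y)=\max\Bigl\{0,\,1-\frac{r_K(y)-j}h\Bigr\},\qquad u=\frac{\sqrt h}j\,\phi.
\end{align*}
Thus $\phi$ is the indicator of $K$ with a ramp of width $h$ around it. We call $u$ a \emph{probe} of $T$ of \emph{type} $(j,h)$. For $0\le\theta<1$, the set $A_\theta=\{y\mid\phi(y)>\theta\}$ is a cluster of $T$ containing $K$, and
\begin{align}\label{eq:level}
|A_\theta|<j+h(1-\theta)\le2j.
\end{align}
To the probe we attach the similarity matrix
\begin{align*}
P_u=j^{-3/2}\Bigl(e_K+\int_0^1e_{A_\theta}\,d\theta\Bigr),
\end{align*}
which reinforces these clusters. For a fixed type, $P_u$ depends only on $u$, because $K=\{y\mid\phi(y)=1\}$. By~\eqref{eq:level}, we have $\|u\|^2\le2$ and $\|P_u\|^2\le8/j$, and there are $n^{\order(j)}$ probes of type $(j,h)$ over all trees. The following lemma is proved in the Appendix.
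\begin{lemma}\label{lem:decomp}
Every row $\gamma_T(x,\cdot)$ is a linear combination of probes of $T$ in which the absolute values of the coefficients sum to at most $\Lambda=\order(\log n)$.
\end{lemma}
Two overlapping probes can differ only if the trees violate each other's clusters.
\begin{lemma}\label{lem:monotone}
For $i=1,2$, let $u_i$ be the probe of type $(j,h)$ given by a cluster $K_i$ of a tree $T_i$, and put $Q=\ip{\gamma_{T_1}-\gamma_{T_2}}{P_{u_1}-P_{u_2}}$.
\begin{enumerate}[{\rm(i)}]
\item $Q\ge j^{-3/2}\sigma(T_1,K_2)$.
\item If $|K_1\cap K_2|\ge j/2$, then $Q\ge\|u_1-u_2\|^2/136$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_i$ and $A^i_\theta$ correspond to $u_i$. By~\eqref{eq:slack},
\begin{align*}
j^{3/2}Q=\sigma(T_2,K_1)+\sigma(T_1,K_2)+\int_0^1\sigma(T_2,A^1_\theta)\,d\theta+\int_0^1\sigma(T_1,A^2_\theta)\,d\theta.
\end{align*}
All terms are nonnegative, which gives (i).
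\par
For (ii), suppose that $\phi_2(y)<\theta<\phi_1(y)$, and let $x\in K_1\cap K_2$. Both $x$ and $y$ lie in $A^1_\theta$. Since $y\notin K_2$, the smallest cluster of $T_2$ containing them has size $r_{K_2}(y)\ge j+h(1-\phi_2(y))$. By~\eqref{eq:level}, it has at least $h(\theta-\phi_2(y))$ points outside $A^1_\theta$. There are at least $j/2$ choices of $x$, so Lemma~\ref{lem:slack}(i) with $J=2j$ gives
\begin{align*}
\sigma(T_2,A^1_\theta)\ge\frac h{68\sqrt j}\sum_{y:\,\phi_2(y)<\theta<\phi_1(y)}(\theta-\phi_2(y)).
\end{align*}
Integrating over $\theta$ and adding the symmetric inequality, we obtain $j^{3/2}Q\ge\frac h{136\sqrt j}\|\phi_1-\phi_2\|^2$, which is (ii).
\end{proof}
The next lemma is the core of the proof. It says that an independent random field gains little by choosing the tree, although it has exponentially many probes to choose from.
\begin{lemma}\label{lem:field}
Let $\mu$ be any real function on cluster trees, and put $\Psi(T)=\mu(T)+\ip{\gamma_T}Z$. Let $\zeta\in\real^X$ be a standard Gaussian vector independent of $Z$, and let $\beta\ge1$. With high probability, every tree $T$ and every probe $u$ of $T$ satisfy
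\begin{align*}
\Psi(T)+\beta|\ip u\zeta|\le\max\Psi+\order\bigl(\beta^2\sqrt{\log n}\bigr),
\end{align*}
where the constant does not depend on $\mu$ or $\beta$.
\end{lemma}
\begin{proof}
By a union bound and the symmetry of $\zeta$, we may fix the type $(j,h)$ and drop the absolute value. Consider the maximum of $\Psi(T)+\beta\ip u\zeta$ over all trees $T$ and their probes $u$ of this type. Let $\Omega_u$ be the set of outcomes $(Z,\zeta)$ for which the vector $u$ occurs in a maximizing pair. It suffices to show that, with high probability, every such $u$ has $\ip u\zeta\le\order(\beta\sqrt{\log n})$.
\par
Put $\kappa=10^4$ and $t=\sqrt{\log n}/\beta$. We translate $\Omega_u$ by
\begin{align*}
N_u=(t\kappa\beta P_u,\,-tu),
\end{align*}
which weakens the field along $u$ and reinforces the clusters of $u$. We claim that no point lies in more than $2n$ of the sets $\Omega_u+N_u$.
\par
Suppose that $(Z_1,\zeta_1)+N_{u_1}=(Z_2,\zeta_2)+N_{u_2}$, where $(T_i,u_i)$ is a maximizing pair at $(Z_i,\zeta_i)$. Adding the two optimality inequalities cancels $\mu$ and gives
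\begin{align*}
\ip{\gamma_{T_1}-\gamma_{T_2}}{Z_1-Z_2}+\beta\ip{u_1-u_2}{\zeta_1-\zeta_2}\ge0.
\end{align*}
Here $Z_1-Z_2=-t\kappa\beta(P_{u_1}-P_{u_2})$ and $\zeta_1-\zeta_2=t(u_1-u_2)$. Since probes are nonnegative, in the notation of Lemma~\ref{lem:monotone} we get
\begin{align}\label{eq:collision}
\kappa Q\le\|u_1-u_2\|^2\le4.
\end{align}
Now let one point lie in the translated sets of distinct probes $u_1,\dots,u_\ell$, and choose corresponding trees $T_i$ and clusters $K_i$. By~\eqref{eq:collision} and Lemma~\ref{lem:monotone}(i), we have $\sigma(T_1,K_i)\le j^{3/2}/2500$ for all $i$. By Lemma~\ref{lem:slack}(ii), each $K_i$ differs from some cluster of $T_1$ in at most $j/2$ points. If this cluster is the same for $K_i$ and $K_{i'}$, then $|K_i\triangle K_{i'}|\le j$, and so $|K_i\cap K_{i'}|\ge j/2$. Lemma~\ref{lem:monotone}(ii) and~\eqref{eq:collision}, applied to this pair, then force $u_i=u_{i'}$, because $\kappa>136$. As $T_1$ has $2n-1$ clusters, the claim follows.
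\par
By the claim, the Gaussian measures of the sets $\Omega_u+N_u$ sum to at most $2n$. Changing variables in each of them, we obtain
\begin{align*}
\E\sum_u\one_{\Omega_u}\exp\Bigl(t\ip u\zeta-t\kappa\beta\ip{P_u}Z-\tfrac12\|N_u\|^2\Bigr)\le2n.
\end{align*}
By Markov's inequality, with high probability the exponent is at most $\order(\log n)$ for every $u$ with $(Z,\zeta)\in\Omega_u$. We have $\|N_u\|^2\le t^2(8\kappa^2\beta^2+2)=\order(\log n)$. Moreover, \eqref{eq:union} with $q=j$ gives $|\ip{P_u}Z|=\order(\sqrt{\log n})$ for all $u$. Hence $t\ip u\zeta\le\order(\log n)$, as required.
\end{proof}
\begin{proposition}\label{prop:point}
Let $M^*$ be any fixed matrix. With high probability, every minimizer $\hat T$ of $\Gamma^*$ for $M^*+Z$ and every $x\in X$ satisfy
\begin{align*}
\sum_{y\ne x}\gamma_{\hat T}(x,y)Z(x,y)\le\order(\log^{5/2}n).
\end{align*}
\end{proposition}
\begin{proof}
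Fix $x$, and write $Z=(Z'+Z'')/\sqrt2$ with independent standard Gaussian vectors $Z'$ and $Z''$. By symmetry, it suffices to bound the sum with $Z''$ in place of $Z$. Put $\zeta(y)=Z''(x,y)$ for $y\ne x$, and let $\zeta(x)$ be a further independent standard Gaussian. Condition on the entries of $Z''$ that do not involve $x$. Then $\hat T$ maximizes
\begin{align*}
\sqrt2\,\ip{\gamma_T}M=\Psi(T)+H(T),\qquad H(T)=\ip{\gamma_T(x,\cdot)}\zeta,
\end{align*}
where $\Psi(T)=\mu(T)+\ip{\gamma_T}{Z'}$ for a fixed function $\mu$. Let $T_0$ maximize $\Psi$. Lemma~\ref{lem:decomp} and Lemma~\ref{lem:field} with $\beta=2\Lambda$ give
\begin{align*}
\Psi(\hat T)+2H(\hat T)\le\Psi(T_0)+\order(\log^{5/2}n).
\end{align*}
Subtracting $\Psi(\hat T)+H(\hat T)\ge\Psi(T_0)+H(T_0)$, we get $H(\hat T)\le\order(\log^{5/2}n)-H(T_0)$. Finally, $T_0$ is independent of $\zeta$, so~\eqref{eq:row} gives $|H(T_0)|=\order(\log n)$ with high probability.
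\end{proof}

\subsection{Recovery of the Generating Tree}
Deleting points also changes the weights of the remaining pairs. This effect is small for every tree.
\begin{lemma}\label{lem:delete}
With high probability, the following bounds hold for all trees $T$ and all $W\subseteq X$, where $Y=X\setminus W$:
\begin{align}
\Bigl|\sum_{\{y,z\}\subseteq Y}\bigl(\gamma_T(y,z)-\gamma_{T|Y}(y,z)\bigr)Z(y,z)\Bigr|&=\order(|W|\log^{3/2}n),\label{eq:del1}\\
\Bigl|\sum_{\{y,z\}\subseteq W}\gamma_T(y,z)Z(y,z)\Bigr|&=\order(|W|\log n).\label{eq:del2}
\end{align}
\end{lemma}
\begin{proof}
Delete the points of $W$ one at a time. When $x$ is deleted, consider its chain in the current tree. Among the remaining pairs, only those in $(A_{i-1}\setminus\{x\})\times B_i$ with $a_i\ge2$ change weight. By Lemma~\ref{lem:gamma}, each changes by at most $3/(s_i\sqrt{a_i-1})$, so the squared changes at index $i$ sum to at most $9b_i/s_i^2$. For a power of two $q$, collect into one vector the changes on pairs inside $Y$ at the indices with $q/2<s_i\le q$. Its squared norm is at most $36/q$. It is determined by a chain of sets on at most $q$ points and by which of those points lie in $Y$, so there are $n^{\order(q)}$ such vectors. By~\eqref{eq:union}, each has inner product $\order(\sqrt{\log n})$ with $Z$. Summing over $q$ and $x$ proves~\eqref{eq:del1}.
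\par
The restriction of $\gamma_T$ to the pairs inside $W$ is determined by $W$, the tree $T|W$, and two cluster sizes for each internal node of $T|W$. This leaves $n^{\order(|W|)}$ possibilities for each value of $|W|$. Thus~\eqref{eq:del2} follows from~\eqref{eq:union} and~\eqref{eq:row}.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{th:recovery}]
For each nonempty $W\subseteq X$, put $Y=X\setminus W$, and let $T_W$ be a generating tree of $M^*$ that maximizes $\sum_{\{y,z\}\subseteq Y}\gamma_{T|Y}(y,z)Z(y,z)$, with ties broken by a fixed rule. Let $V_W$ be the maximum. The tree $T_W$ is independent of the entries of $Z$ on pairs that meet $W$. Given $T_W$, their contribution to $\ip{\gamma_{T_W}}Z$ is therefore a centered Gaussian, with variance at most $4|W|\log n$ by~\eqref{eq:row}. A union bound over $W$ and~\eqref{eq:del1} show that, with high probability,
\begin{align}\label{eq:lowerTW}
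\ip{\gamma_{T_W}}Z\ge V_W-\order(|W|\log^{3/2}n)\quad\text{for all nonempty $W$.}
\end{align}
Assume also that the bounds of Proposition~\ref{prop:point} and Lemma~\ref{lem:delete} hold.
\par
Suppose that a minimizer $\hat T$ is not a generating tree. Then the set $W$ given by Lemma~\ref{lem:repair} is nonempty. The contribution to $\ip{\gamma_{\hat T}}Z$ of the pairs that meet $W$ is the sum of the rows indexed by $W$, minus the contribution of the pairs inside $W$. Hence Proposition~\ref{prop:point} and Lemma~\ref{lem:delete} give
\begin{align}\label{eq:upperT}
\ip{\gamma_{\hat T}}Z\le V_W+\order(|W|\log^{5/2}n).
\end{align}
By Lemma~\ref{lem:repair}, \eqref{eq:gap}, \eqref{eq:slack} and the optimality of $\hat T$,
\begin{align*}
\frac C{96}|W|\log^{5/2}n\le\sum_{S\in\cS}\Delta_S\,\sigma(\hat T,S)=\ip{\gamma_{T_W}-\gamma_{\hat T}}{M^*}\le\ip{\gamma_{\hat T}-\gamma_{T_W}}Z.
\end{align*}
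For a sufficiently large $C$, this contradicts~\eqref{eq:lowerTW} and~\eqref{eq:upperT}. The last assertion of the theorem holds because $\sqrt{|S|}/m_S\le2/\sqrt k$ when $M^*$ is $k$-balanced.
\end{proof}

\section{Uniqueness of the Noise-Optimal Scaling Function}\label{sec:lower}
In this section, $g$ is the scaling function of an arbitrary admissible sum-type objective function. We first record the limit that applies to every method.
\begin{proposition}\label{prop:limit}
Let $2\le k\le n/2$. Suppose that a method, given $M$, returns a generating tree with probability at least $3/4$ for every $k$-balanced $M^*$ whose gaps equal $\Delta$. Then $\Delta\ge(8k)^{-1/2}$.
\end{proposition}
\begin{proof}
Partition $X$ into at least two true clusters with sizes between $k$ and $2k$. Exchange two points of different clusters to obtain a second matrix. The two matrices have no generating tree in common, so the laws of $M$ must have total variation distance at least $1/2$. This distance is at most half the Euclidean distance between the matrices, and the latter is at most $\Delta\sqrt{8k}$.
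\end{proof}
Accordingly, we call $g$ \emph{noise-optimal} if $\max_k\sqrt k\,\Delta_g(n,k)=n^{o(1)}$. By Theorem~\ref{th:recovery}, $g^*$ is noise-optimal.
\begin{theorem}\label{th:unique}
If $g$ is noise-optimal, then $g_\infty=\sup g$ is finite and
\begin{align*}
g(a,b)=g_\infty-(a+b)^{-1/2+o(1)}\qquad(a+b\to\infty).
\end{align*}
\end{theorem}
The proof uses only the \emph{planted partition}, in which $k$ divides $n$ and the true clusters are $n/k$ disjoint \emph{blocks} of size $k$ with a common gap $\Delta$. If $g$ approaches its supremum too slowly, the noise in large clusters pulls points out of their blocks. If it does so too quickly, the noise in small clusters does.
\par
For $m\ge2$, let $\bar g(m)$ be the average of $g_T$ over the pairs of a tree on $m$ points. By Proposition~\ref{prop:CKMM}, it does not depend on the tree. Adding the points one at a time shows that $\bar g(m)$ is the average of $g(1,1),\dots,g(1,m-1)$ with weights $1,\dots,m-1$. Splitting $2m$ points in half gives $(2m-1)\bar g(2m)=m\,g(m,m)+(m-1)\bar g(m)$. Hence $\bar g$ is increasing, and
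\begin{align}\label{eq:gbar}
g(a,b)\ge\bar g(\max\{a,b\}+1),\qquad g(m,m)\le2\bar g(2m)-\bar g(m).
\end{align}

\subsection{Noise in Large Clusters}
For $G\in\real$, put $\rho_k(G)=k^{-1/2}\max_\tau\|G-g_\tau\|$, where $\tau$ ranges over the cluster trees on $k$ points and $G$ stands for a constant vector.
\begin{lemma}\label{lem:swap}
Let $n$ be sufficiently large, let $k$ divide $n$, and let $\sqrt n\log n\le k\le n/4$. Then there is $G\ge\bar g(\lfloor n/2\rfloor)$ such that, for all integers $j$ with $2k\le j\le n/2$,
\begin{align*}
\sqrt j\,\bigl(G-\bar g(j)\bigr)=\order\Bigl(\rho_k(G)\bigl(\sqrt k\,\Delta_g(n,k)+\sqrt{\log n}\bigr)\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Take the planted partition with gap $\Delta=2\Delta_g(n,k)$. For distinct blocks $S,R$, let $\bar Z(S,R)$ be the average of $Z$ on $S\times R$. Condition on these averages and on the entries of $Z$ inside the blocks. This determines the objective values of all generating trees. Let $T$ be a best generating tree, let $G$ be the value of $g$ at its root, and put $\rho=\rho_k(G)$. By~\eqref{eq:gbar}, $G\ge\bar g(\lfloor n/2\rfloor)$. By~\eqref{eq:union}, with probability at least $9/10$ all distinct blocks $S,R$ satisfy
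\begin{align}\label{eq:typical}
|\bar Z(S,R)|=\order\Bigl(\frac{\sqrt{\log n}}k\Bigr),\qquad
\Bigl|\sum_{\{x,z\}\subseteq S}(G-g_T(x,z))Z(x,z)\Bigr|=\order\bigl(\rho k\sqrt{\log n}\bigr).
\end{align}
\par
Assume~\eqref{eq:typical}, and let $S$ and $R$ be blocks on opposite sides of the root. Exchanging two leaves $x\in S$ and $y\in R$ changes the objective value by
\begin{align*}
\delta=\sum_{z\ne x,y}\bigl(g_T(y,z)-g_T(x,z)\bigr)\bigl(M(x,z)-M(y,z)\bigr).
\end{align*}
For $z\notin S\cup R$, put $d(z)=g_T(y,z)-g_T(x,z)$. The vector $d$ is constant on blocks and does not depend on the choice of $x$ and $y$. Conditionally, $\delta$ is Gaussian. For every other block $B$, the sums $\sum_{z\in B}Z(x,z)$ and $\sum_{z\in B}Z(y,z)$ have conditional variance $k-1$, and different pairs of blocks are independent. So the conditional variance of $\delta$ is at least $2(1-1/k)\|d\|^2\ge\|d\|^2$.
\par
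The terms with $z\notin S\cup R$ contribute $\order(\|d\|\sqrt{n\log n}/k)$ to the conditional mean, which is at most $\|d\|/10$. The terms with $z\in S$ contribute
\begin{align*}
\sum_{z\in S\setminus\{x\}}(G-g_T(x,z))\bigl(\Delta+Z(x,z)-\bar Z(S,R)\bigr).
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:hold}
0\le(k-1)(G-\bar g(k))\le\rho\sqrt{2k}.
\end{align}
Together with~\eqref{eq:typical}, this shows that the contribution of $S$, averaged over $x\in S$, is at most some $I=\order(\rho(\Delta\sqrt k+\sqrt{\log n}))$. The same holds for $R$. We can therefore choose $x$ and $y$ so that the conditional mean of $\delta$ is at most $2I+\|d\|/10$.
\par
If $\|d\|>20I$, this mean is at most a fifth of the standard deviation. Then $\delta<0$ with conditional probability more than $2/5$, and in that case no generating tree is optimal. Since $\frac9{10}\cdot\frac25>\frac14$, there must be an outcome for which $\|d\|\le20I$ for all blocks $S,R$ on opposite sides of the root. Fix $T$ and $G$ from such an outcome.
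\par
Descending from the root through larger children, we reach a cluster $A\ne X$ with $j/2<|A|\le j$. It is a union of blocks. Let $R$ be a block on the other side of the root. Averaged over the blocks $S\subseteq A$, the sum $\sum_{z\in A\setminus S}d(z)$ equals
\begin{align*}
(|A|-1)\bigl(G-\bar g(|A|)\bigr)-(k-1)\bigl(G-\bar g(k)\bigr).
\end{align*}
By~\eqref{eq:hold} and the Cauchy--Schwarz inequality, some $S$ has $\|d\|\ge\frac13\sqrt j\,(G-\bar g(j))-\sqrt2\rho$. Comparing this with $\|d\|\le20I$ proves the lemma.
\end{proof}
\begin{corollary}\label{cor:poly}
Suppose that $g$ is a polynomial. Then $\Delta_g(n,k)=\Omega(\sqrt n/k)$ for all divisors $k$ of $n$ with $\sqrt n\log n\le k\le n/\log^2n$.
\end{corollary}
\begin{proof}
The polynomial $g(1,m)$ is strictly increasing on $\natu$, so $\bar g(m)\sim cm^p$ for some $c>0$ and $p\ge1$. In Lemma~\ref{lem:swap}, take $j=\lfloor n/4\rfloor$. For large $n$, we have $G-\bar g(j)\ge G/3>0$, and~\eqref{eq:gbar} gives $\rho_k(G)=\order(G\sqrt k)$. Hence $\sqrt n=\order(k\,\Delta_g(n,k)+\sqrt{k\log n})$, and the last term is $o(\sqrt n)$.
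\end{proof}
\begin{proposition}\label{prop:slow}
If $g$ is noise-optimal, then $g_\infty$ is finite and $g_\infty-\bar g(m)\le m^{-1/2+o(1)}$.
\end{proposition}
\begin{proof}
Define the nondecreasing function $U(m)=\max_{2\le i\le m}\sqrt i\,(\bar g(m)-\bar g(i))$. The two inequalities in~\eqref{eq:gbar} give $|g(a,b)-\bar g(2k)|\le U(2k)\sqrt{2/(a+b)}$ whenever $a+b\le k$. Summing along chains as in~\eqref{eq:row}, we get
\begin{align}\label{eq:rho}
\rho_k(G)\le\sqrt k\,|G-\bar g(2k)|+U(2k)\sqrt{\log k}.
\end{align}
\par
Let $n$ be a large power of two, let $k$ be the least power of two that is at least $n^{2/3}$, and put $j_0=\lceil n^{3/4}\rceil$. Take $G$ from Lemma~\ref{lem:swap}, and put $\rho=\rho_k(G)$. Noise-optimality gives
\begin{align}\label{eq:scale}
\sqrt j\,(G-\bar g(j))\le n^{o(1)}\rho\qquad(j_0\le j\le n/2).
\end{align}
By~\eqref{eq:rho} and the case $j=j_0$ of~\eqref{eq:scale},
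\begin{align*}
\rho\le\sqrt k\,(G-\bar g(j_0))+\bigl(1+\sqrt{\log k}\bigr)U(j_0)\le n^{-1/24+o(1)}\rho+n^{o(1)}U(j_0).
\end{align*}
Thus $\rho\le n^{o(1)}U(j_0)$. For $j<j_0$ we have $\sqrt j\,(G-\bar g(j))\le\sqrt{j_0}\,(G-\bar g(j_0))+U(j_0)$. Since $G\ge\bar g(n/2)$, it follows from~\eqref{eq:scale} that $U(n/2)\le n^{o(1)}U(j_0)$.
\par
By monotonicity, for each $\varepsilon>0$ and all large $m$ we now have $U(m)\le m^\varepsilon U(\lfloor m^{4/5}\rfloor)$. Iterating gives $U(m)=\order(m^{5\varepsilon})$. Hence $\bar g(2m)-\bar g(m)\le m^{-1/2+o(1)}$. Summing over $m,2m,4m,\dots$ shows that $\bar g$ converges at the claimed rate, and by~\eqref{eq:gbar} its limit is $g_\infty$.
\end{proof}

\subsection{Noise in Small Clusters}
Assume from now on that $g$ is noise-optimal, and put $w=g_\infty-g$ and $\bar w=g_\infty-\bar g$. Then $w$ is positive and decreasing, and the minimizers of $\Gamma$ are the maximizers of $\ip{w_T}M$. By Proposition~\ref{prop:slow}, \eqref{eq:gbar} and the first part of~\eqref{eq:row},
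\begin{align}\label{eq:wupper}
w(a,b)\le(a+b)^{-1/2+o(1)},\qquad\|w_T\|\le n^{1/2+o(1)}.
\end{align}
We use three standard facts about $V=\max_{i\le N}\ip{v_i}Z$; see~\cite{BLM}. If all $\|v_i\|\le r$, then $\E V\le r\sqrt{2\log N}$, and the variance of $V$ is at most $r^2$. If the $v_i$ are at pairwise distance at least $r$, then $\E V=\Omega(r\sqrt{\log N})$ with an absolute constant (Sudakov's inequality).
\begin{proposition}\label{prop:fast}
We have $\bar w(k)\ge k^{-1/2-o(1)}$.
\end{proposition}
\begin{proof}
Let $k$ be large. Among all trees $\tau$ on $m$ points with $2\le m\le k$, choose one that maximizes $\rho=\|w_\tau\|/\sqrt m$. Then $\rho\ge w(1,1)/\sqrt2>0$. Take the planted partition with blocks of size $k$ on $n=mk^D$ points, where $D\ge4$ is an absolute integer constant chosen below. Let $V_0$ and $V_1$ be the maxima of $\ip{w_T}Z$ over the generating trees and over all trees, respectively. Bounding the trees inside the blocks and the tree above them separately, we get
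\begin{align}\label{eq:V0}
\E V_0\le\frac nk\,\rho\sqrt k\,\sqrt{2k\log k}+n^{1/2+o(1)}\sqrt{2(n/k)\log n}=\rho n\sqrt{2\log k}+o(n).
\end{align}
\par
To bound $V_1$ from below, label the leaves of $n/m$ disjoint copies of $\tau$ bijectively by $X$. For a labeling $\pi$, let $e_\pi$ be the indicator of the pairs that lie in a common copy. Let $v_\pi$ equal $w_\tau$ on each copy and $0$ elsewhere, so that $\|v_\pi\|^2=\rho^2n$. Attach the copies in uniformly random order to the leaves of a fixed binary tree. The expectation of the resulting vector $w_T$ is
\begin{align*}
v'_\pi=v_\pi+\alpha(e_X-e_\pi),
\end{align*}
where $0\le\alpha\le2\bar w(n)$ and $\alpha$ does not depend on $\pi$. Therefore $V_1\ge\max_\pi\ip{v'_\pi}Z$. Note that $\|\alpha e_\pi\|\le2\bar w(n)\sqrt{nm}=o(\sqrt n)$.
\par
For labelings $\pi$ and $\pi'$, call a pair of points \emph{common} if it lies in one copy under both, and let $Y$ be the union of the common pairs. Restricting a tree does not decrease its weights $w$. By the choice of $\tau$, the restrictions of $v_\pi$ and $v_{\pi'}$ to the pairs inside $Y$ thus have squared norm at most $\rho^2|Y|$. Hence $\ip{v_\pi}{v_{\pi'}}\le\rho^2|Y|$. If $|Y|\le n/2$, it follows that $\|v_\pi-v_{\pi'}\|\ge\rho\sqrt n$, and so $\|v'_\pi-v'_{\pi'}\|\ge\rho\sqrt n/2$.
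\par
If $|Y|>n/2$, there are $r=\lceil n/6\rceil$ disjoint common pairs. For fixed $\pi$, there are at most $2^nm^r$ candidates for this set of pairs. For uniformly random $\pi'$, each candidate consists of common pairs with probability at most $(2m/n)^r$. Since $m^2\le\sqrt n$, the event $|Y|>n/2$ has probability at most $n^{-n/20}$. Random sampling therefore yields $\lfloor n^{n/50}\rfloor$ labelings such that $|Y|\le n/2$ for every two of them. By Sudakov's inequality, $\E V_1=\Omega(\rho n\sqrt{\log n})$. As $\log n\ge D\log k$, we can fix $D$ so that $\E V_1\ge3\rho n\sqrt{\log k}$.
\par
By~\eqref{eq:wupper}, both $V_0$ and $V_1$ have standard deviation $o(n)$. Together with~\eqref{eq:V0}, this gives $V_1-V_0>\rho n$ with probability tending to $1$. On the other hand, since $w>0$, the value $\ip{w_T}{M^*}$ of any tree is less than that of a generating tree by at most $\Delta\frac nk\binom k2\bar w(k)\le\Delta nk\,\bar w(k)$. Hence $\Delta_g(n,k)\ge\rho/(k\bar w(k))$. Since $n\le k^{D+1}$, noise-optimality gives $\Delta_g(n,k)\le k^{-1/2+o(1)}$, and the proposition follows.
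\end{proof}
\begin{proof}[Proof of Theorem~\ref{th:unique}]
Propositions~\ref{prop:slow} and~\ref{prop:fast} give $\bar w(m)=m^{-1/2+o(1)}$, and the upper bound on $w(a,b)$ is~\eqref{eq:wupper}. For the lower bound, fix $\varepsilon>0$, and put $s=a+b$ and $q=\lceil s^\varepsilon\rceil$. A tree on $qs$ points that has $q$ disjoint clusters of size $s$ shows that $\bar w(qs)\le\bar w(s)/q+w(s,s)$. Thus
\begin{align*}
w(a,b)\ge w(s,s)\ge s^{-1/2-\varepsilon/2-o(1)}-s^{-1/2-\varepsilon+o(1)}=s^{-1/2-\varepsilon/2-o(1)}.
\end{align*}
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Admissibility leaves infinitely many sum-type objective functions to choose from. We showed that the analogous requirement for noisy data, imposed at the statistical limit, can be met, and that it fixes the scaling function up to an additive constant and subpolynomial factors. The resulting objective function is bounded in the cluster sizes, unlike Dasgupta's and its polynomial relatives. We do not claim that every admissible $g$ of the form in Theorem~\ref{th:unique} is noise-optimal, and we have not optimized the logarithmic factor in Theorem~\ref{th:recovery}.
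\par
The proof of exact recovery uses that the noise is Gaussian. For independent centered noise bounded by $1$, as in hierarchical random graphs, a weaker statement follows directly. By Hoeffding's inequality and~\eqref{eq:row}, with high probability $|\ip{\gamma_T}Z|=\order(n\log n)$ for all $T$. So if $\Delta_S\ge L\sqrt{|S|}/m_S$ for all $S\in\cS$, Lemma~\ref{lem:repair} shows that every minimizer of $\Gamma^*$ agrees with a generating tree outside $\order(n\log n/L)$ points. Exact recovery for such noise remains open, as do the best gap condition for unbalanced hierarchies and the thresholds of the max-type objective functions of~\cite{AT}.
\par
Finally, our results, like admissibility itself, concern minimizers and not algorithms. Detecting small planted submatrices at the statistical limit is believed to be computationally hard~\cite{MW}, so we do not expect $\Gamma^*$ to be efficiently minimizable throughout the range of Theorem~\ref{th:recovery}. It would be interesting to know how much of its tolerance to noise is retained by local search.

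\appendix
\section{Proofs Deferred from Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
The first bound is immediate. For the second, we have
\begin{align*}
-\frac{\partial\gamma}{\partial a}=\frac{s^{-1/2}+a^{-1/2}}{2(\sqrt s+\sqrt a)^2}+\frac{s^{-1/2}}{2(\sqrt s+\sqrt b)^2}.
\end{align*}
The first term lies between $1/(4s^{3/2})$ and $1/(s\sqrt a)$, and the second lies between $0$ and $1/(2s\sqrt a)$. For the third bound, assume that $b\le a$. Since $\sqrt s-\sqrt a\le\sqrt b$,
\begin{align*}
0\le\frac1{\sqrt s+\sqrt a}-\frac1{2\sqrt s}\le\frac{\sqrt b}{2s},\qquad
0\le\frac1{\sqrt s}-\frac1{\sqrt s+\sqrt b}\le\frac{\sqrt b}s.
\end{align*}
The difference of the two middle expressions is $\gamma(a,b)-3/(2\sqrt s)$.
\end{proof}
\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Define the \emph{cost} of a vector as the least sum of the absolute values of the coefficients when it is written as a combination of probes of $T$. If a cluster $K$ has a sibling of size $b$, then the choice $h=\min\{|K|,b\}$ gives $\phi=\one_K$. So
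\begin{align}\label{eq:sharp}
\text{$\one_K$ has cost at most }|K|\big/\sqrt{\min\{|K|,b\}}.
\end{align}
Similarly, $\one_X$ has cost at most $\sqrt n$.
\par
Put $\psi(r)=\frac32r^{-1/2}$. By Lemma~\ref{lem:gamma}, along the chain of $x$ we have
\begin{align*}
\gamma_T(x,\cdot)=\psi(r_{\{x\}})-\tfrac32\one_{\{x\}}+\sum_i\varepsilon_i\one_{B_i},\qquad|\varepsilon_i|\le\frac{\sqrt{\min\{a_i,b_i\}}}{s_i}.
\end{align*}
By~\eqref{eq:sharp} and~\eqref{eq:row}, the terms after the first have total cost at most $\frac32+\log n$. It remains to treat $\psi(r_{\{x\}})$.
\par
Let $K$ be a cluster of size $j$, and put $f(r)=\max\{0,\psi(r)-\psi(2j)\}$. This function is convex and vanishes for $r\ge2j$. Hence, for integers $r\ge j$,
\begin{align*}
f(r)=\sum_{h=1}^j\nu_h\max\{0,j+h-r\},
\end{align*}
where the second differences $\nu_h$ are nonnegative and sum to $f(j)-f(j+1)\le j^{-3/2}$. The vector $\max\{0,j+h-r_K\}$ is $j\sqrt h\le j^{3/2}$ times a probe, so $f(r_K)$ has cost at most $1$.
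\par
\noindent[Case: $2j>n$] We have $\psi(r_K)=f(r_K)+\psi(2j)\one_X$, which has cost at most $5/2$.
\par
\noindent[Case: $2j\le n$] Let $K'$ be the smallest cluster containing $K$ with $|K'|\ge2j$, and let $A$ be its child containing $K$. Then
\begin{align*}
\psi(r_K)=f(r_K)+\bigl(\psi(2j)-\psi(|K'|)\bigr)\one_A+\psi(r_{K'}).
\end{align*}
With $a=|A|<2j$ and $b=|K'|-a$, the coefficient of $\one_A$ lies between $0$ and $\psi(a)-\psi(a+b)\le\frac32\min\{a,b\}\,a^{-3/2}$. By~\eqref{eq:sharp}, the middle term has cost at most $3/2$.
\par
Starting from $K=\{x\}$, the size of $K$ at least doubles at each step. Thus $\psi(r_{\{x\}})$ has cost at most $\frac52(1+\log_2n)$.
\end{proof}

\end{document}
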